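# AdaDelta: The Critical Margin for Convergence in Any Data Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous AdaDelta flow is known to converge in direction to the maximum-margin solution. We ask whether the discrete algorithm does so whatever order the examples arrive in. For linear classification with the logistic loss, on separable data with features in $[-B,B]$, we show that there is a critical value of the normalised margin. Above it, AdaDelta converges in direction to the maximum-margin solution for every learning rate, every initialisation and every order whose gaps grow subpolynomially.

Write $\chi=(1-\rho)B^2/\varepsilon$, where $\rho$ is the decay coefficient and $\varepsilon$ is the stability constant. The critical margin is always of order $\min(\chi,1)$, and as $\rho\to1$ it equals
$$\frac{\sqrt{1+\chi}-1}{\sqrt{1+\chi}+1}+o(1).$$
Just below this value, for $\rho$ near 1, there are datasets on which AdaDelta, run in cyclic order from an open set of initialisations, converges in direction to the *negative* of the maximum-margin solution.

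**Contents**

1. AdaDelta algorithm with mini-batches
2. Discrete formulation of the conditioner
3. Maximum-margin convergence
4. Failure below the critical margin

## 1 AdaDelta algorithm with mini-batches

AdaDelta [1] multiplies the gradient by a per-parameter conditioner $h_t$, built from running averages of past gradients and past updates. We use it to train a linear classifier on examples $x_1,\dots,x_N\in[-B,B]^p$, with the labels absorbed into the $x_n$. The loss of an example is $\log(1+e^{-z})$ at $z=x_n\cdot\theta$, and we write $q(z)=1/(1+e^z)$ for its negative derivative. The hyperparameters $\eta,\varepsilon>0$ and $\rho\in(0,1)$ are constant.

**Algorithm 1** AdaDelta on non-empty batches $I_1,I_2,\ldots\subseteq\{1,\dots,N\}$

Choose $\theta_0$ and set $G_0=D_0=0$. For $t=1,2,\dots$ compute, with elementwise squares, roots and quotients:
$$\begin{aligned}
g_t&=-\frac1{|I_t|}\sum_{n\in I_t}q(x_n\cdot\theta_{t-1})\,x_n\\
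G_t&=\rho G_{t-1}+(1-\rho)g_t^2\\
h_t&=\sqrt{(\varepsilon+D_{t-1})/(\varepsilon+G_t)}\\
D_t&=\rho D_{t-1}+(1-\rho)h_t^2g_t^2\\
\theta_t&=\theta_{t-1}-\eta\,h_t\odot g_t
\end{aligned}$$

Semler [2], building on Wang et al. [3], proved maximum-margin convergence for a continuous, full-batch version of AdaDelta. Englert, Lazić and Semler [4] extended this to homogeneous networks. The argument in [2] rests on the identity
$$\frac{d}{dt}h^2=\frac{\varepsilon(1-\rho)(1-h^2)}{\varepsilon+G}.\tag{1}$$

The derivation of (1) never uses the fact that $g$ is the gradient of a fixed loss. The conditioner of the flow therefore tends to 1 for *every* bounded input, which is false for RMSProp. This raises a question: **does AdaDelta, like the perceptron, work whatever order the data is presented in?**

**Definition 1** (Critical margin). For a linearly separable dataset, the maximum-margin solution $\hat w$ minimises $\|w\|$ subject to $x_n\cdot w\ge1$ for all $n$. Norms are Euclidean. With $R=\max_n\|x_n\|$, the *normalised margin* is $\mu=1/(R\|\hat w\|)\in(0,1]$.

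An order $(I_t)$ is *fair* if there are integers $m_T=T^{o(1)}$ such that any $m_T$ consecutive steps among the first $T$ use every example.

The *critical margin* $\mu_*=\mu_*(\eta,\rho,\varepsilon,B)$ is the supremum of $\mu$ over the separable datasets, of any size and dimension, for which $\theta_t/\|\theta_t\|\not\to\hat w/\|\hat w\|$ for some initialisation and some fair order.

Full batches, cyclic orders and reshuffling are fair. So is independent uniform sampling, almost surely, since its gaps are $O(\log T)$.

We use the abbreviations
$$\delta=1-\rho,\qquad b=\frac{B^2}{\varepsilon},\qquad\chi=\delta b,\qquad\Gamma(K)=\frac{K-1}{K+1}.$$
Our main result, Corollary 14, is that
$$\frac{\min(\chi,1)}{25}\le\mu_*\le\frac{\chi}{2+\chi},\qquad\text{and}\qquad\mu_*=\Gamma\big(\sqrt{1+\chi}\big)+o(1)\ \text{ as }\rho\to1.$$
The question therefore has a negative answer at all hyperparameters. However, for given $\mu$, $B$ and $\varepsilon$, taking $\rho$ near 1 repairs AdaDelta for every dataset size and every fair order. No choice of $\rho$ does this for RMSProp at small margins (Corollary 15).

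Maximum-margin convergence is known for gradient descent [5], and for stochastic gradient descent with a small constant learning rate [6]. Wang et al. [7] prove it for stochastic RMSProp, with a decaying learning rate and a decay coefficient chosen for the dataset. Baek, Song and Yun [8] show that processing one example at a time changes the bias of Adam without a stability constant. Reddi, Kale and Kumar [9] give periodic sequences of convex losses on which Adam fails. For discrete AdaDelta, Bock and Weiß [10] prove local convergence near a minimiser. We know of no earlier margin threshold for AdaDelta, or guarantee for it that is uniform over data orders.

## 2 Discrete formulation of the conditioner

Replacing $(x_n,\theta,\eta,\varepsilon)$ by $(x_n/B,\,B\theta,\,\eta B^2,\,\varepsilon/B^2)$ preserves the algorithm and the values of $\mu$, $b$ and $\chi$. We therefore take $B=1$ in the calculations of this section and Section 4.

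In this section we fix one coordinate and let $g_t\in[-1,1]$ be an arbitrary sequence. Put $u_t=1+D_t/\varepsilon$, $v_t=1+G_t/\varepsilon$ and $V=1+b$. Then $u_t\ge1$, $1\le v_t\le V$, and
$$v_t=\rho v_{t-1}+\delta+\chi g_t^2,\qquad u_t=\delta+A_tu_{t-1},\qquad h_t^2=\frac{u_{t-1}}{v_t},\tag{2}$$
where
$$A_t=\rho+\frac{\chi g_t^2}{v_t}=1+\rho\Big(1-\frac{v_{t-1}}{v_t}\Big)-\frac{\delta}{v_t}>0.\tag{3}$$

**Lemma 2** (Discrete version of the conditioner identity).
$$h_{t+1}^2-h_t^2=\frac{\delta(1-h_t^2)-\chi h_t^2\,(g_{t+1}^2-g_t^2)}{v_{t+1}}.\tag{4}$$

*Proof.* By (2), $h_{t+1}^2v_{t+1}=u_t=\delta+h_t^2(\rho v_t+\chi g_t^2)$. Substitute $\rho v_t=v_{t+1}-\delta-\chi g_{t+1}^2$. □

The first term of (4) is the one in (1). The second term does not appear in the flow, and it destroys monotonicity. What survives is a bound on the range of the conditioner.

**Lemma 3** (Range of the conditioner). *For all $t\ge1$ we have $u_t\le V^\delta v_t^\rho$ and*
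$$\frac1{1+\chi}\le h_t^2\le(1+b)^{\delta}.$$

The lower end is the value of $h(0)^2$ for the flow in [2] when the initial gradient has size $B$.

*Proof.* Let $m=1/(1+\chi)$, and suppose $h_s^2\ge m$ for all $s<t$. Then $D_{t-1}\ge mG_{t-1}$, so $u_{t-1}\ge m(v_{t-1}+\chi)\ge mv_t$. The lower bound follows by induction.

We also prove $u_t\le V^\delta v_t^\rho$ by induction, starting from $u_0=v_0=1$. Write $x=v_t/v_{t-1}$ and $M=V^\delta v_{t-1}^\rho$, and note that $M\ge v_{t-1}\ge1$. It suffices to show $\delta+A_tM\le Mx^\rho$, which by (3) says
$$\delta\Big(\frac1M-\frac1{v_t}\Big)\le x^\rho+\frac\rho x-1-\rho.\tag{5}$$
The right side has its minimum value 0 at $x=1$. So we may assume $v_t>M$, and then $x>1$.

Put $\zeta=(x-\rho)/\delta\ge x$. From $v_t\le\rho v_{t-1}+\delta V$ we get $V/v_{t-1}\ge\zeta$. The left side of (5) is therefore at most $\delta(1-M/v_t)\le\delta(1-\zeta^\delta/x)$. After multiplying by $x$, it remains to show that
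$$x^{1+\rho}+\rho+\delta\zeta^\delta-2x\ge0\qquad\text{for }x\ge1.$$
This function of $x$ and its derivative both vanish at $x=1$. Its second derivative is $\rho(1+\rho)x^{-\delta}-\rho\zeta^{-1-\rho}$, which is non-negative as $\zeta\ge x\ge1$. This completes the induction.

Finally, $v_{t-1}^\rho\le\delta+\rho v_{t-1}\le v_t$ by concavity, so $h_t^2=u_{t-1}/v_t\le V^\delta$. □

To construct failures, we will also need to know that old gradients are forgotten.

**Lemma 4** (Fading memory). *There is an odd function $\Psi$ of sequences $z=(z_0,z_1,\dots)$ in $[-1,1]$ such that $h_tg_t=\Psi(g_t,\dots,g_1,0,0,\dots)$ and*
$$|\Psi(z)-\Psi(z')|\le C\sum_{j\ge0}\kappa^j|z_j-z_j'|,$$
*where $C$ and $\kappa<1$ depend only on $\rho$ and $b$.*

*Proof.* Zero gradients leave the initial accumulators unchanged, so $\Psi$ is well defined on finitely supported sequences. It is odd because $h_t$ depends only on squared gradients.

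Compare two inputs $g$ and $g'$. We have $|v_t-v_t'|\le2\chi\sum_j\rho^j|g_{t-j}-g'_{t-j}|$ and
$$u_t-u_t'=A_t(u_{t-1}-u'_{t-1})+(A_t-A_t')u'_{t-1}.$$
Here $u'_{t-1}\le V$ by Lemma 3, and $A_t$ is a Lipschitz function of $(g_t,v_t)$. Applying $1+y\le e^y$ and $1-1/x\le\log x$ to (3) gives $A_t\le(v_t/v_{t-1})^\rho e^{-\delta/V}$. Hence
$$A_{s+1}\cdots A_t\le Ve^{-\delta(t-s)/V}.$$
A convolution of two geometrically decaying sequences decays geometrically, so $|u_t-u_t'|$ also satisfies a bound of the required form.

The update $g_t\sqrt{u_{t-1}/v_t}$ is Lipschitz on $[-1,1]\times[1,V]^2$. This proves the inequality for finitely supported sequences. We extend $\Psi$ to all sequences by taking limits of truncations. □

## 3 Maximum-margin convergence

We first treat a general iteration $\theta_t=\theta_{t-1}-\eta h_t\odot g_t$, with $g_t$ as in Algorithm 1 and any sequence of conditioners satisfying the following.

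**Assumption 5.**

1. *The dataset is linearly separable, with normalised margin $\mu$.*
2. *All components of all $h_t$ lie in $[h_-,h_+]$, where $h_->0$.*
3. *The number $\sigma=\Gamma(h_+/h_-)$ satisfies $\sigma<\mu$.*

**Theorem 6** (Sufficient condition for convergence in any order). *Under Assumption 5, for every $\eta>0$, every $\theta_0$ and every fair order,*
$$\min_n x_n\cdot\theta_t\ge(1-o(1))\log t.\tag{6}$$
*If also $h_t\to\mathbf 1=(1,\dots,1)$, then $\theta_t/\log t\to\hat w$.*

The loss need not decrease along the iterates, so we work with distances to comparison points. This idea comes from the analysis of the perceptron [11] and its adaptations to the logistic loss [12, 13]. The proof has three steps:

- Bound the total weight of the first $T$ gradients by $O(\log T)$.
- Find one time at which all margins are large, and show that they are still large at time $T$.
- Compare $\theta_t$ with $\hat w\log t$, as in [5].

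Write $c=(h_++h_-)/2$ and $\nu=\sigma/\mu=\sigma R\|\hat w\|<1$. Let $\pi_t\le1$ be the average of $q(x_n\cdot\theta_{t-1})$ over $n\in I_t$.

Each component of $h_t$ is within $c\sigma$ of $c$, so $r\cdot(h_t\odot x_n)\le c(r\cdot x_n+\sigma R\|r\|)$ for every vector $r$. (The constant $\sigma$ is the one in Kantorovich's classical bound on the angle through which a positive definite matrix turns a vector.) Also, $\|h_t\odot g_t\|^2\le h_+^2R^2\pi_t$. Put $C_0=\eta h_+^2R^2/(2c)$ and $z_n=x_n\cdot\theta_{t-1}$. For every point $y$ we obtain
$$\|\theta_t-y\|^2-\|\theta_{t-1}-y\|^2\le\frac{2\eta c}{|I_t|}\sum_{n\in I_t}q(z_n)\Big(z_n-x_n\cdot y+\sigma R\|\theta_{t-1}-y\|+C_0\Big).\tag{7}$$
Since $0\le q(z)\le e^{-z}$, we also have
$$q(z)(z-a)\le e^{-a}\qquad\text{for all real }z,a.\tag{8}$$

**Lemma 7** (Iterates stay near points with large margins). *Suppose Assumption 5 holds. Let $0\le s\le T$ with $T\ge1$, let $y\in\mathbb R^p$, and put $d=\|\theta_s-y\|$. If*
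$$E:=\min_nx_n\cdot y-\sigma R(d+1)-C_0-\log(2\eta cT)\ge0,$$
*then for $s\le t\le T$,*
$$\|\theta_t-y\|^2+2\eta cE\sum_{j=s+1}^t\pi_j\le d^2+\frac{t-s}T.$$

*Proof.* The claim holds at $t=s$. If it holds at $t-1$, then $\|\theta_{t-1}-y\|\le d+1$, so the bracket in (7) is at most $z_n-\log(2\eta cT)-E$. By (8), the right side of (7) is at most $1/T-2\eta cE\pi_t$. □

*Proof of Theorem 6.* **Step 1.** Apply Lemma 7 with $s=0$ and $y=\frac{3\log T}{1-\nu}\hat w$. Then $d=O(\log T)$ and $E\ge2\log T-O(1)$. Hence
$$\sum_{t\le T}\pi_t=O(\log T),\qquad\max_{t\le T}\|\theta_t\|=O(\log T).\tag{9}$$

**Step 2.** The first $T$ steps contain $\lfloor T/m_T\rfloor$ disjoint windows of length $m_T$. By (9), in one of them $\sum\pi_t\le T^{-1+o(1)}$. Each example $n$ is used at some step $t$ of this window, and there $q(x_n\cdot\theta_{t-1})\le N\pi_t$. The parameters move by $o(1)$ during the window. At its last step $s$, we therefore have
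$$\min_nx_n\cdot\theta_s\ge(1-o(1))\log T.$$

Fix $a>0$ and take $y=\theta_s+a\hat w\log T$ in Lemma 7. Then $E\ge((1-\nu)a-o(1))\log T$, which is positive for large $T$. So $\|\theta_T-y\|\le a\|\hat w\|\log T+1$, and
$$\min_n x_n\cdot\theta_T\ge(1-aR\|\hat w\|-o(1))\log T.$$
As $a$ was arbitrary, (6) follows.

**Step 3.** Let $r_t=\theta_t-\hat w\log(t+1)$, so that
$$r_t-r_{t-1}=-\eta g_t-\hat w\log(1+1/t)-\eta(h_t-\mathbf 1)\odot g_t.$$
By (8) and $x_n\cdot\hat w\ge1$, we have $-r_{t-1}\cdot g_t\le1/t$.

The KKT conditions give $\hat w=\sum_n\lambda_nx_n$, where $\lambda_n\ge0$, and $\lambda_n=0$ unless $x_n\cdot\hat w=1$. So by (6),
$$-r_{t-1}\cdot\hat w=\sum_n\lambda_n(\log t-x_n\cdot\theta_{t-1})\le o(\log t).$$
Expanding the square and using $\|r_{t-1}\|=O(\log t)$ gives
$$\|r_t\|^2-\|r_{t-1}\|^2\le\frac{o(\log t)}t+O\big(\pi_t\|h_t-\mathbf 1\|\log t\big)+O(\pi_t+t^{-2}).$$
If $h_t\to\mathbf 1$, then summing and using (9) gives $\|r_T\|^2=o(\log^2T)$. □

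**Corollary 8** (AdaDelta converges when the margin is large enough). *If the dataset is separable and*
$$\mu>\Gamma\Big(\sqrt{(1+\chi)(1+b)^{\delta}}\Big),\tag{10}$$
*then Algorithm 1 satisfies $\theta_t/\log t\to\hat w$ for every $\eta$, every $\theta_0$ and every fair order.*

*Proof.* Lemma 3 gives Assumption 5, with $h_-=(1+\chi)^{-1/2}$ and $h_+=(1+b)^{\delta/2}$. By (6), $g_t\to0$. Hence $G_t\to0$ and $D_t\le h_+^2G_t\to0$, so $h_t\to\mathbf 1$. □

The same inequality gives a version of Novikoff's theorem [11]. For the hinge loss, $q(z)$ is replaced by 1 when $z<1$ and by 0 otherwise.

**Corollary 9** (Mistake bound). *Suppose (10) holds, and let $\sigma$ and $c$ correspond to the interval $[h_-,h_+]$ above. Run AdaDelta with the hinge loss from $\theta_0=0$, on single examples in any order. The number of steps with a non-zero gradient is at most*
$$\frac{(1+\sigma)^2+2/(\eta cR^2)}{(\mu-\sigma)^2}.$$

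*Proof.* Inequality (7) used only $0\le q\le1$. Take $y=\frac{2(1+C_0)}{1-\nu}\hat w$. While $\|\theta_{t-1}-y\|\le\|y\|$, each such step reduces $\|\theta-y\|^2$ by at least $2\eta c(1+C_0)$. The condition holds initially, so it holds throughout. There are thus at most $\|y\|^2/(2\eta c(1+C_0))$ such steps, and this equals the stated bound. □

## 4 Failure below the critical margin

Section 3 allowed the conditioner to be chosen adversarially from its range. We now show that as $\rho\to1$ this loses nothing, because the data can steer the conditioner to either end.

From now on, single examples are presented in cyclic order. We extend $x_t$ periodically to all integers $t$, and write $q_t=q(x_t\cdot\theta_{t-1})$. For $N$-periodic weights $\omega_t\in[0,1]$, define the *drift*
$$f(\omega)=\frac1N\sum_{t=1}^N\Psi(\omega_tx_t,\ \omega_{t-1}x_{t-1},\dots),$$
with $\Psi$ applied to each coordinate. Summing the estimate of Lemma 4 over time gives
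$$\|\theta_t-\theta_0-\eta tf(\omega)\|\le C\eta\Big(1+\sum_{s=1}^t|q_s-\omega_s|\Big),\tag{11}$$
where $C$ does not depend on $t$, $\eta$ or $\theta_0$.

**Lemma 10** (A self-consistent drift is realised). *Suppose each $\omega_n$ is 0 or 1, and that $f=f(\omega)$ satisfies $x_n\cdot f<0$ when $\omega_n=1$ and $x_n\cdot f>0$ when $\omega_n=0$. Then for every $\eta$ there is a non-empty open set of initialisations for which $\theta_t=\eta tf+O(1)$.*

*Proof.* Let $c_1=\min_n|x_n\cdot f|$, and take $\|\theta_0-Lf\|<1$ with $L$ large. As long as $\sum_{s<t}|q_s-\omega_s|\le1$, (11) gives $\theta_{t-1}=(L+\eta t)f+O(1)$, uniformly in $L$. Since $q(z)\le e^{-z}$ and $1-q(z)\le e^z$, it follows that $|q_t-\omega_t|\le C'e^{-c_1(L+\eta t)}$. For large $L$ these bounds sum to at most 1, so by induction they hold for all $t$. □

The next lemma gives the mechanism. AdaDelta remembers how abruptly a gradient was switched on, and does so for much longer than its nominal window of $1/\delta$ steps.

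**Lemma 11** (Jumps are damped and ramps are not). *Fix $\chi>0$ and $r>1$, and let $\delta\to0$. Put $k=\lceil\delta^{-5/4}\rceil$ and $P=\lceil\delta^{-3/2}\rceil$. Let $(s_t)$ be the periodic sequence whose period, of length $N$, is*
$$\underbrace{0,\dots,0}_{k},\ \underbrace{1,\dots,1}_{\lceil rP\rceil},\ \underbrace{0,\dots,0}_{k},\ -\sqrt{1/k},-\sqrt{2/k},\dots,-\sqrt{k/k},\ \underbrace{-1,\dots,-1}_{P}.$$
*Then, uniformly over constants $\omega\in[1/2,1]$,*
$$\sum_{t=1}^N\Psi(\omega s_t,\omega s_{t-1},\dots)\le\omega P\Big(\frac r{\sqrt{1+\chi\omega^2}}-1+o(1)\Big).$$

*Proof.* We bound $\sum h_tg_t$ over one period of the input $g_t=\omega s_t$, after an arbitrary finite history. The bound then passes to the limit that defines $\Psi$.

Since $b=\chi/\delta$, we have $V^\delta\to1$ and $b\rho^k\to0$. At the end of either block of zeros, $v_t\le1+b\rho^k=1+o(1)$. At these times $u_t=1+o(1)$ by Lemma 3, and $h_t^2\ge1/v_t=1-o(1)$.

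*Positive block.* At its first step, $h^2\le(1+o(1))/(1+\chi\omega^2)$. After that $g^2$ is constant, so by (4) the increase in $h^2$ at the $j$-th step is at most $\delta/v$. At that step $v\ge\chi\omega^2(1-\rho^j)/\delta$. Using $\rho^j\le1/(1+j\delta)$, the total increase is at most
$$\frac1{\chi\omega^2}\sum_{j\le\lceil rP\rceil}\Big(\delta^2+\frac\delta j\Big)=o(1).$$
So $h\le(1+\chi\omega^2)^{-1/2}+o(1)$ throughout the block.

*Negative entries.* From the last zero onwards, $g_{t+1}^2-g_t^2\le1/k$. So (4) gives
$$h_{t+1}^2\ge h_t^2+\frac{\delta-(\delta+\chi/k)h_t^2}{v_{t+1}}.$$
For small $\delta$, the right side is a convex combination of $h_t^2$ and $\delta/(\delta+\chi/k)=1-o(1)$. Hence $h\ge1-o(1)$ at all negative entries.

Adding the contributions, and discarding the negative contribution of the ramp, gives the result. □

**Theorem 12** (Convergence to the opposite direction). *Fix $\chi>0$ and $0<\mu_0<\Gamma(\sqrt{1+\chi})$. For every $\rho$ sufficiently close to 1, with $\varepsilon=(1-\rho)B^2/\chi$, there is a separable dataset with $\mu>\mu_0$ on which AdaDelta in cyclic order satisfies*
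$$\frac{\theta_t}{\|\theta_t\|}\to-\frac{\hat w}{\|\hat w\|}$$
*in each of the following cases:*

1. *with the logistic loss, for every $\eta$, from a non-empty open set of initialisations;*
2. *with the hinge loss, for all sufficiently small $\eta$, from $\theta_0=0$;*
3. *with the logistic loss, for all sufficiently small $\eta$, from $\theta_0=0$, provided that $\mu_0<\Gamma(\sqrt{1+\chi/4})$.*

In each case, every training example is eventually misclassified.

*Proof.* Choose $1<r<\sqrt{1+\chi}$ with $\Gamma(r)>\mu_0$. When the condition in case 3 holds, choose $r<\sqrt{1+\chi/4}$ as well. Take $p=N$, and let the examples be the cyclic shifts of the sequence in Lemma 11:
$$x_n=(s_{n+1},\dots,s_{n+N}).$$
Every example has coordinate sum $S=(r-1+o(1))P>0$. Both $N$ and $R^2$ equal $(r+1+o(1))P$. The maximum-margin solution is unique, so it is invariant under shifts, and $\hat w=\mathbf 1/S$. Thus $\mu=S/(R\sqrt N)\to\Gamma(r)$.

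For a constant weight $\omega$, all coordinates see the same input up to a time shift. The drift therefore has the form $-F(\omega)\mathbf 1$, where $F$ is Lipschitz by Lemma 4. By Lemma 11, for small $\delta$ we have $F(1)>0$, and in case 3 we have $F>0$ on $[1/2,1]$. Fix such a $\delta$, small enough also that $\mu>\mu_0$.

*Case 1.* Apply Lemma 10 with $\omega=1$.

*Case 2.* Inequality (11) also holds for the hinge loss. If $q_s=1$ for all $s<t$, it gives $x_t\cdot\theta_{t-1}\le CR\eta$, which is below 1 for small $\eta$. By induction $q_t=1$ for all $t$, and $\theta_t=-\eta tF(1)\mathbf 1+O(1)$.

*Case 3.* Below, $\eta\le1$ and constants do not depend on $\eta$. Define a reference path $-\tau_t\mathbf 1$ by
$$\tau_0=0,\qquad\omega_t=q(-S\tau_{t-1}),\qquad\tau_t=\tau_{t-1}+\eta F(\omega_t),$$
and set $\omega_t=1/2$ for $t\le0$. The weights $\omega_t$ are non-decreasing and lie in $[1/2,1]$. Also $S\tau_t\ge c_2\eta t$ for some $c_2>0$.

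Consider the updates $\Psi(\omega_tx_t,\omega_{t-1}x_{t-1},\dots)$. In each one, replace all the weights by the weight at the end of the current epoch. By Lemma 4, the total error over all time is at most
$$C\sum_{j\ge0}\kappa^j\sum_{t\ge1}(\omega_{t+N}-\omega_{t-j})\le C\sum_{j\ge0}\kappa^j(N+j)=O(1).$$
The same replacement changes the partial sums of $F(\omega_t)$ by $O(1)$. Hence the sum of the first $t$ of these updates is $-(\tau_t/\eta)\mathbf 1+O(1)$. Comparing them with the true updates by Lemma 4, the error $e_t=\theta_t+\tau_t\mathbf 1$ satisfies
$$\|e_t\|\le C\eta\Big(1+\sum_{j=1}^t|q_j-\omega_j|\Big).$$
While $\|e_{j-1}\|\le1$, the bound $|q'(z)|\le e^z$ gives $|q_j-\omega_j|\le C\exp(-c_2\eta j)\|e_{j-1}\|$. Since $\eta\sum_j\exp(-c_2\eta j)\le1/c_2$, the discrete Grönwall inequality gives $\|e_t\|\le C'\eta$. For small $\eta$ this is below 1, so it holds for all $t$. As $\tau_t\to\infty$, the direction tends to $-\mathbf 1/\sqrt N$. □

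For $\rho$ away from 1 we use a second construction. It adapts the observation of Reddi et al. [9] that a rare large gradient is damped more than a frequent small one.

**Lemma 13** (Failure at all hyperparameters). *We always have $\mu_*\ge\min(\chi,1)/25$. If $\chi\ge16$, then also $\mu_*\ge(1+72/\sqrt\chi)^{-1/2}$.*

*Proof.* Take $a,\alpha,\beta\in(0,1]$ and an integer $d\ge1$. In dimension $1+3d$, let $x^{(0)}=(a,0,\dots,0)$. For $j=1,2,3$, let $x^{(j)}$ consist of $a$ followed by $d$ copies of the $j$-th cyclic shift of $(-\alpha,\beta,\beta)$. The dataset lists $x^{(1)},x^{(2)},x^{(3)}$, each followed by $M$ copies of $x^{(0)}$. Then $\hat w=(1/a,0,\dots,0)$ and
$$\mu=\frac a{\sqrt{a^2+d(\alpha^2+2\beta^2)}}.$$

Give weight 0 to the copies of $x^{(0)}$, and weight 1 to the other examples. Let $\varphi(x)=\Psi(x,0,0,\dots)=x/\sqrt{1+\chi x^2}$. By Lemma 4, as $M\to\infty$, the first coordinate of $Nf$ tends to $3\varphi(a)$ and all others tend to $2\varphi(\beta)-\varphi(\alpha)$. So Lemma 10 applies for large $M$, provided that
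$$3a\varphi(a)<d(\alpha-2\beta)\big(2\varphi(\beta)-\varphi(\alpha)\big).\tag{12}$$
The limiting direction then misclassifies $x^{(1)}$.

*If $\chi\le1$,* take $d=\alpha=1$, $\beta=(1-0.09\chi)/2$ and $a=\chi/20$. We have
$$2\varphi(\tfrac12)-\varphi(1)=\frac\chi2\int_{1/4}^1(1+\chi y)^{-3/2}dy\ge\chi\Big(\frac2{\sqrt5}-\frac1{\sqrt2}\Big)>0.18\chi.$$
As $\varphi$ is 1-Lipschitz, the right side of (12) is at least $0.0081\chi^2$. The left side is at most $3a^2=0.0075\chi^2$. So (12) holds, and $\mu\ge a/1.25=\chi/25$. The bound $\mu_*\ge1/25$ for $\chi>1$ follows, because $\mu_*$ is non-decreasing in $B$ by definition.

*If $\chi\ge16$,* take $a=1$, $\beta=\chi^{-1/2}$, $\alpha=4\beta$ and $d=\lfloor4\sqrt\chi\rfloor\ge3.75/\beta$. The left side of (12) is below $3\beta$. The right side is $2d\beta^2(\sqrt2-4/\sqrt{17})>3.3\beta$. Finally, $d(\alpha^2+2\beta^2)\le72/\sqrt\chi$. □

**Corollary 14** (The critical margin of AdaDelta). *For all $\eta,\varepsilon,B>0$ and $\rho\in(0,1)$,*
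$$\frac{\min(\chi,1)}{25}\le\mu_*\le\Gamma\Big(\sqrt{(1+\chi)(1+b)^{1-\rho}}\Big)\le\frac\chi{2+\chi}.$$
*Moreover,*
$$\lim_{\rho\to1}\ \sup_{\eta,\varepsilon,B}\ \left|\mu_*-\frac{\sqrt{1+\chi}-1}{\sqrt{1+\chi}+1}\right|=0.$$

*Proof.* The inequalities follow from Lemma 13, Corollary 8 and Bernoulli's inequality $(1+b)^\delta\le1+\chi$.

Fix $\chi$ and let $\delta\to0$. Then $(1+\chi/\delta)^\delta\to1$, so the first upper bound tends to $\Gamma(\sqrt{1+\chi})$. Case 1 of Theorem 12 gives a matching lower bound. Both bounds depend only on $\rho$ and $\chi$.

To obtain uniformity in $\chi$, note that $\Gamma(\sqrt{1+\chi})$ increases continuously from 0 to 1. Choose finitely many values of $\chi$ whose images divide $[0,1]$ into short intervals. Since $\mu_*\in[0,1]$ is non-decreasing in $B$, convergence at these values controls it at all others. □

For example, take $B=1$ and the PyTorch defaults $\rho=0.9$ and $\varepsilon=10^{-6}$. Then Lemma 13 and Corollary 14 give $0.9<\mu_*<0.997$. With these settings, AdaDelta can fail on four distinct examples whose normalised margin exceeds $0.9$.

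**Corollary 15** (Separation from RMSProp). *Fix $\varepsilon$ and $B$. The critical margin of AdaDelta is $\Theta(1-\rho)$ as $\rho\to1$. That of RMSProp, defined in the same way with $h_t=(\varepsilon+G_t)^{-1/2}$, is at least $\min(B^2/\varepsilon,1)/25$ for every $\rho$ and $\eta$.*

*Proof.* The first claim is contained in Corollary 14.

The update of RMSProp is a Lipschitz function of $(g_t,G_t)$, so Lemmas 4 and 10 hold for it as well. Present $x^{(1)},x^{(2)},x^{(3)}$ from Lemma 13 in blocks of $M$ copies each, all with weight 1. A constant input $x$ gives the update $\varepsilon^{-1/2}x/\sqrt{1+bx^2}$. As $M\to\infty$, the drift therefore tends to a positive multiple of the vector in Lemma 13, with $b$ in place of $\chi$. Omitting $x^{(0)}$ does not reduce the normalised margin, and the rest of that proof is unchanged. □

These results have three limitations. For fixed $\rho$, we have bounded $\mu_*$ but not found its exact value. With the logistic loss and $\theta_0=0$, we have proved failure only with $\chi/4$ in place of $\chi$, for small $\eta$ and $\rho$ near 1. Finally, the failures use particular cyclic orders, so they do not determine the threshold for randomly shuffled data.

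## References

[1] Matthew D. Zeiler. *ADADELTA: An Adaptive Learning Rate Method*. 2012. arXiv: `1212.5701`.

[2] Avi Semler. *AdaDelta: Convergence in Direction to the Maximum-Margin Solution*. Dissertation chapter. 2024.

[3] Bohan Wang et al. "The Implicit Bias for Adaptive Optimization Algorithms on Homogeneous Neural Networks". In: *International Conference on Machine Learning*. 2021. arXiv: `2012.06244`.

[4] Matthias Englert, Ranko Lazić, and Avi Semler. "Implicit Regularization of AdaDelta". In: *Transactions on Machine Learning Research* (2024).

[5] Daniel Soudry et al. "The Implicit Bias of Gradient Descent on Separable Data". In: *Journal of Machine Learning Research* 19 (2018). arXiv: `1710.10345`.

[6] Mor Shpigel Nacson, Nathan Srebro, and Daniel Soudry. "Stochastic Gradient Descent on Separable Data: Exact Convergence with a Fixed Learning Rate". In: *International Conference on Artificial Intelligence and Statistics*. 2019. arXiv: `1806.01796`.

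[7] Bohan Wang et al. "Does Momentum Change the Implicit Regularization on Separable Data?" In: *Advances in Neural Information Processing Systems*. 2022. arXiv: `2110.03891`.

[8] Beomhan Baek, Minhak Song, and Chulhee Yun. "Implicit Bias of Per-sample Adam on Separable Data: Departure from the Full-batch Regime". In: *International Conference on Learning Representations*. 2026. arXiv: `2510.26303`.

[9] Sashank J. Reddi, Satyen Kale, and Sanjiv Kumar. "On the Convergence of Adam and Beyond". In: *International Conference on Learning Representations*. 2018.

[10] Sebastian Bock and Martin Georg Weiß. *Local Convergence of Adaptive Gradient Descent Optimizers*. 2021. arXiv: `2102.09804`.

[11] Albert B. J. Novikoff. "On Convergence Proofs on Perceptrons". In: *Symposium on the Mathematical Theory of Automata*. 1962.

[12] Ziwei Ji and Matus Telgarsky. *Risk and Parameter Convergence of Logistic Regression*. 2018. arXiv: `1803.07300`.

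[13] Jingfeng Wu, Peter L. Bartlett, Matus Telgarsky, and Bin Yu. "Large Stepsize Gradient Descent for Logistic Loss: Non-Monotonicity of the Loss Improves Optimization Efficiency". In: *Conference on Learning Theory*. 2024.
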